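# Detection thresholds without prior knowledge: one half is the critical probability of presence

Claude

*Autonomous unpublished manuscript*

## Abstract

Among $N$ coefficients observed in independent white Gaussian noise of known variance, we must decide which are non-zero. If their minimum amplitude $a$ and probability of presence $p$ are known, a thresholding test attains the minimax probability of error $V(a,p)$. We determine how closely one possibly randomized test can approach $V(a,p)$ for all $a>0$ and all $p\le p^*$ at once. For fixed $0<p^*<1/2$, the least possible excess lies between constant multiples of $1/N$ and $(\ln N)^{12}/N$. For $p^*=1/2$, it is asymptotic to $(\ln\ln N)^2/(\sqrt{8\pi e}\,\ln N)$. For $p^*>1/2$, it tends to $1-1/(2p^*)$. The upper bounds allow any joint distribution of the signal coefficients, and the lower bounds hold for all tests.

**Keywords:** Non-parametric detection, detection threshold, adaptation, minimax lower bound, Hamming loss.

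## 1 Introduction

This paper deals with the selection of the informative coefficients of a noisy signal. Atto, Pastor and Mercier [2], following [15], assume that the non-zero coefficients have amplitude at least $a$ and that their probability of presence is at most some $p\le 1/2$. They give a threshold whose probability of error is at most an explicit quantity $V(a,p)$, and they show that this bound is sharp [2, Proposition 1]. Their *detection threshold* corresponds to $p=1/2$, with $a$ equal to the universal threshold. They conclude by suggesting that $a$ and $p$ be adjusted to each wavelet decomposition level.

Since the bound is sharp for each pair $(a,p)$, what remains to be improved is the need to know this pair. We ask whether one test can meet the bound at the true values of $a$ and $p$, whatever they are. Up to a vanishing error, this is possible for probabilities of presence up to one half, and no further. Below one half, the price is a polylogarithmic number of additional wrong decisions. At one half, it jumps to the order $N(\ln\ln N)^2/\ln N$, and we compute the constant.

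The question is a compound decision problem in the sense of Robbins [16]. The closest earlier results are the following. Butucea, Ndaoud, Stepanova and Tsybakov [5] study the same threshold under Hamming loss and construct adaptive selectors for exact and almost full recovery. Abraham, Castillo and Roquain [1] attain the minimax risk adaptively, up to $o(p)$, when $p\to0$. They also study adaptation to the rates of convergence for large signals. Asymptotic Bayes optimality in sparse parametric mixtures is established in [4, 13], and an unknown $p$ with a known signal distribution is treated in [10]. These works do not give an additive error that is uniform over all amplitudes and over both sparse and dense signals.

Estimating $p$ accurately is not an option. Even with a fixed gap and bounded amplitudes, the mass of an isolated atom of a Gaussian mixture cannot be estimated at any polynomial rate [14]. Our test nevertheless has excess $N^{-1+o(1)}$ below one half, because the signals that make $p$ hard to estimate are easier to detect than the least favourable one.

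Several tools are borrowed. One-sided inference through a confidence set of distributions comes from [9], and from [7] for Gaussian mixtures. Fourier estimates of a proportion, and lower bounds by matching characteristic functions, appear in [6, 8, 11]. The quadratic behaviour of the excess error is a margin argument as in [3]. The function $\cos(T\sqrt{z^2-a^2})$ is van der Maas's limit of the Dolph–Chebyshev pattern [18].

Section 2 recalls the case of known parameters. Section 3 presents an adaptive threshold and a matching obstruction. Section 4 derives the price of adaptation, and section 5 lists what remains open.

## 2 Non-parametric detection with known parameters

The noise standard deviation is known and normalized to 1. We observe
$$c_i=\theta_i+\epsilon_i,\qquad i=1,\dots,N,$$
where the $\epsilon_i$ are iid $\mathcal N(0,1)$, with density $\phi$. The signal $\boldsymbol\theta$ is a random vector independent of the noise. For $a>0$ and $0\le p\le1$, let $\mathcal S(a,p)$ be the class of signals satisfying the next two assumptions.

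**(F)** The average probability of presence $N^{-1}\sum_i \mathrm P[\theta_i\ne0]$ equals $p$.

**(L)** Almost surely, every non-zero $\theta_i$ satisfies $|\theta_i|\ge a$.

Deterministic signals and dependent coefficients are included. A *test* is a family of decisions $\mathcal D_i\in\{0,1\}$, each of which may use all the observations and independent randomization. Its probability of error is
$$\mathrm P_e=\frac1N\sum_{i=1}^N\mathrm P\big[\mathcal D_i\ne\mathbf 1\{\theta_i\neq0\}\big].$$

Put $\beta_\theta(t)=\mathrm P[|\theta+\epsilon_1|\ge t]$, $\alpha=\beta_0$ and $\ell_\theta(x)=e^{-\theta^2/2}\cosh(\theta x)$. The bound of [2] is
$$V(a,p)=\min_{0\le t\le\infty}\big\{(1-p)\alpha(t)+p(1-\beta_a(t))\big\}.\tag{1}$$
For $0<p\le1/2$, the minimum is attained at the positive solution $\xi=\xi(a,p)$ of $\ell_a(\xi)=(1-p)/p$. We set $\xi(a,0)=\infty$. Since $\cosh y\le\min(e^{y^2/2},e^{|y|})$,
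$$\xi(a,p)\ge\max(1,a/2)\qquad(p\le1/2).\tag{2}$$

A *prior* is a probability measure $G$ on $[0,\infty)$. We write $q_G=G(\{0\})$ and $\ell_G=\int\ell_\theta\,G(d\theta)$. A signal is *drawn from* $G$ if its amplitudes are iid with law $G$ and its signs are independent and symmetric. For such a signal, let $\pi_G(x)$ be the average over $i$ of the probability that $\mathcal D_i=1$ when $c_i$ is replaced by $x$. By independence,
$$\mathrm P_e=1-q_G-\int_{\mathbb R}\pi_G\,(\ell_G-2q_G)\,\phi,\qquad |\pi_G-\pi_{G'}|\le v,\tag{3}$$
where $v$ is the total variation distance between the laws of $(c_1,\dots,c_N)$ under $G$ and $G'$. The Bayes test therefore thresholds $|c_i|$ at
$$t_G=\inf\{x\ge0:\ell_G(x)\ge2q_G\}\in[0,\infty].$$
For $G=(1-p)\delta_0+p\delta_a$, its error is $V(a,p)$. Since $\beta_\theta(t)$ increases with $|\theta|$, $V(a,p)$ is exactly the minimax probability of error over $\mathcal S(a,p)$.

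The *price of adaptation* is
$$\Delta_N(p^*)=\inf_{\text{tests}}\ \sup_{a>0,\ p\le p^*}\ \sup_{\boldsymbol\theta\in\mathcal S(a,p)}\big\{\mathrm P_e-V(a,p)\big\}.$$

We also use the gain over the test that never detects anything:
$$g(a,p)=p-V(a,p)=\max_t\{p\beta_a(t)-(1-p)\alpha(t)\}.$$
It is non-negative and non-decreasing in both variables, and $g(0,p)=(2p-1)_+$. We have $\partial_a\beta_a(t)=\phi(t-a)-\phi(t+a)\le2a\phi(1)$, with asymptotic equality at $t=1$ as $a\to0$. Hence
$$|g(a,p)-g(a',p)|\le\phi(1)|a^2-a'^2|,\qquad g(a,1/2)\sim\frac{a^2}{\sqrt{8\pi e}}\quad(a\to0).\tag{4}$$

## 3 An adaptive detection threshold and its limits

Throughout, $\Lambda=\ln N$, and $\lambda_u=\sqrt{2\Lambda}$ is the universal threshold. We put
$$a_N=\frac{\ln\Lambda}{\sqrt\Lambda},\qquad a_N^+=\frac{\ln\Lambda+10}{\sqrt\Lambda},\qquad a_N^-=\frac{\ln\Lambda-3\ln\ln\Lambda}{\sqrt\Lambda}.$$
These three sequences are asymptotically equivalent. The positive constants $c$ and $C$ may change from line to line. They, and the meaning of "$N$ large", are absolute unless otherwise stated.

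Let $f_0=2\phi$. Under a prior $G$, the variable $|c_i|$ has a law $P_G$ with density $f_G=f_0\ell_G\le1$ on $[0,\infty)$. Let $\mathcal I$ be the family of intervals $[k/N,l/N)$ with integers $0\le k<l\le N^2$.

Split the indices into two groups $A_0$ and $A_1$ by tossing fair coins. Let $\widehat P_j$ be the empirical law of the $|c_i|$, $i\in A_j$, and define
$$\mathcal C_j=\Big\{G:\ \Big|\sqrt{P_G(I)}-\sqrt{\widehat P_j(I)}\Big|\le18\sqrt{\Lambda/N}\ \text{ for all }I\in\mathcal I\Big\},\tag{5}$$
$$\hat t_j=\min\Big(\lambda_u,\ \sup_{G\in\mathcal C_j}t_G\Big).\tag{6}$$
If $A_j$ or $\mathcal C_j$ is empty, set $\hat t_j=\lambda_u$. The *adaptive test* is
$$\mathcal D_i=\mathbf 1\{|c_i|\ge\hat t_j\}\qquad\text{for }i\in A_{1-j}.$$
It thus uses the highest Bayes threshold compatible with the other half of the data, capped at the universal threshold. It is measurable, because $\hat t_j$ depends on finitely many counts.

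**Proposition 1** *For $N$ large, every $a>0$, every $p\in[0,1]$ and every signal in $\mathcal S(a,p)$, the adaptive test satisfies the following.*

*(i) $\mathrm P_e\le p+2/N$.*

*(ii) If $a\ge a_N^+$, then $\mathrm P_e\le V(a,p)+1/\Lambda$.*

*(iii) If $a\ge a_N^+$ and $p\le1/2$, then $\mathrm P_e\le V(a,p)+C\Lambda^{12}/N$.*

*(iv) Fix $0<p^*<1/2$. If $p\le p^*$, the bound in (iii) holds for every $a>0$, with $C$ and the required size of $N$ depending only on $p^*$.*

**Proof:** Deferred to the appendix. ∎

The amplitude $a_N^+$ in (iii) is essentially the smallest possible. Just below it, a test that is never much worse than detecting nothing must forgo almost the whole gain $g(a,1/2)$. This is so even if the minimum amplitude is known.

**Proposition 2** *For $N$ large and every $p\in[1/4,1/2]$, there are $p'<p$ and two signals with iid coefficients, in $\mathcal S(a_N^-,p)$ and $\mathcal S(a_N^-,p')$ respectively, such that the corresponding probabilities of error $\mathrm P_e$ and $\mathrm P_e'$ of any test satisfy*
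$$\mathrm P_e'>p'+a_N^2\qquad\text{or}\qquad\mathrm P_e\ge p-\frac{Ca_N^2}{\sqrt{\ln\Lambda}}.$$

**Proof:** Deferred to the appendix. ∎

## 4 The price of adaptation

**Theorem 1** *Consider the model of section 2.*

*(a) If $0<p^*<1/2$, there are positive constants $c$ and $C$, depending on $p^*$, such that for $N$ large enough*
$$\frac cN\le\Delta_N(p^*)\le\frac{C(\ln N)^{12}}N.$$

*(b) Uniformly in $p^*\in[1/4,1/2]$, $\Delta_N(p^*)=g(a_N,p^*)+o(a_N^2)$. In particular,*
$$\Delta_N(1/2)\sim\frac{(\ln\ln N)^2}{\sqrt{8\pi e}\,\ln N}.$$

*(c) If $1/2<p^*\le1$, then $\Delta_N(p^*)\ge1-1/(2p^*)$ for every $N$, and $\Delta_N(p^*)\to1-1/(2p^*)$.*

**Proof:** (a) The upper bound is proposition 1(iv).

For the lower bound, let $p_0=p^*/2$ and $p_1=p_0-N^{-1/2}$. Put $G_j=(1-p_j)\delta_0+p_j\delta_1$ and $\xi_j=\xi(1,p_j)$. By Eq. (3), the excess of any test over $V(1,p_j)$ under $G_j$ is
$$\int_{\mathbb R}\big|\pi_{G_j}(x)-\mathbf 1\{|x|\ge\xi_j\}\big|\;p_j\,|\ell_1(x)-\ell_1(\xi_j)|\,\phi(x)\,dx.$$
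The $\xi_j$ stay in a compact subset of $[1,\infty)$, and $\xi_1-\xi_0\ge cN^{-1/2}$. On the middle third of $[\xi_0,\xi_1]$, the two integrands add up to at least
$$cN^{-1/2}(1-\pi_{G_0}+\pi_{G_1})\ge cN^{-1/2}(1-v).$$
The Kullback divergence between the two samples is at most that between the presence indicators, and so at most $1/(p_0(1-p_0))$. Since $1-v\ge\frac12e^{-\mathrm{KL}}$ [17, Lemma 2.6], the two excesses add up to at least $c/N$.

(b) Apply proposition 1(i) for $a<a_N^+$ and proposition 1(iii) otherwise. This gives $\Delta_N(p^*)\le g(a_N^+,p^*)+C\Lambda^{12}/N$. Since $V(a,p')\le p'$, proposition 2 with $p=p^*$ gives
$$\Delta_N(p^*)\ge\min\{a_N^2,\ g(a_N^-,p^*)-o(a_N^2)\}.$$
Both claims now follow from Eq. (4).

(c) Put $w=1-1/(2p^*)$. Let $A$ be the error of a test for the null signal, where $V=0$. Under the prior $(1-p^*)\delta_0+p^*\delta_a$, Eq. (3) shows that the error tends to $p^*-(2p^*-1)A$ as $a\to0$, whereas $V\le1-p^*$. The worst excess is therefore at least $\max\{A,(2p^*-1)(1-A)\}\ge w$.

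Conversely, declare all coefficients present with probability $w$, and otherwise use the adaptive test. If $a\ge a_N^+$, the excess is at most $w+1/\Lambda$ by proposition 1(ii). If $a<a_N^+$, then $V(a,p)\ge\min(p,1-p)-o(1)$ by Eq. (4). By proposition 1(i), the excess is then at most
$$\max\{w(1-2p),\ (1-w)(2p-1)\}+o(1)\le w+o(1).\qquad∎$$

**Remark 1** *The transition below one half has width $a_N^2$.* Let $Z\sim\mathcal N(0,1)$. We have $g(a,p)=\mathbb E\,(p\ell_a(Z)-1+p)_+$, and $(\ell_a(Z)-1)/a^2\to(Z^2-1)/2$ in mean as $a\to0$. For fixed $u\ge0$, theorem 1(b) thus gives
$$\Delta_N(1/2-ua_N^2)\sim\tfrac14a_N^2\;\mathbb E\,(Z^2-1-8u)_+.$$

**Remark 2** *The asymptotic statements also hold if only deterministic signals are allowed.* Apply the lower bounds with $p\le p^*-N^{-1/4}$, and condition on the signal. Its proportion of non-zero coefficients exceeds $p^*$ with probability at most $e^{-2\sqrt N}$, and $V(a,\cdot)$ is concave. By Jensen's inequality, some admissible deterministic signal has an excess at least as large, up to $e^{-2\sqrt N}$. Near $p^*=1/4$, the lower bound in (b) is trivial, since $g(a_N,p^*)=o(a_N^2)$ there.

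**Remark 3** *Comparison with the detection threshold.* Take $a=\lambda_u$, as in [2], and $p=N^{-b}$ with $0<b<1$. The detection threshold is equivalent to $\lambda_u/2$, so its probability of error is $N^{-1/4+o(1)}$ for every $b$. On the other hand, $\xi(a,p)\sim(1+b)\lambda_u/2$ and $V(a,p)=N^{-(1+b)^2/4+o(1)}$. By proposition 1(iii), the adaptive test attains this minimax value within a factor $1+o(1)$, knowing neither $a$ nor $b$.

## 5 Conclusions and extensions

When the noise variance is known, the assumption that the signal is present at most half of the time is exactly the condition under which the bound $V(a,p)$ can be approached uniformly without knowing $a$ and $p$. At one half the convergence is logarithmic, and the loss comes from minimum amplitudes of at most about $\ln\ln N/\sqrt{\ln N}$.

Two points remain open. A factor $(\ln N)^{12}$, which we have not tried to optimize, separates the bounds in theorem 1(a), and we do not know whether a bounded number of additional errors is attainable. Also, the test (6) was designed for the asymptotic analysis, and no claim is made about its performance at moderate sample sizes.

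## Appendix

### Proof of proposition 1

Throughout, $N$ is large. The probability of error of a fixed threshold $t$ under a prior $G$ is
$$e_G(t)=1-q_G-\int_t^\infty(\ell_G-2q_G)f_0.\tag{7}$$
If $G$ is carried by $\{0\}\cup[a,\infty)$, then
$$e_G(t)\le B_t(G):=q_G\,\alpha(t)+(1-q_G)(1-\beta_a(t)).$$

**[Step 1]: Reduction to a deterministic inequality.**

Let $Y$ be a sum of independent $[0,1]$-valued variables, with mean $m$. Chernoff's bound and the inequality $x\ln(x/m)-x+m\ge(\sqrt x-\sqrt m)^2$ give
$$\mathrm P\big[|\sqrt Y-\sqrt m|>u\big]\le2e^{-u^2}.$$

Condition on $\boldsymbol\theta$. Let $\bar G$ be the empirical law of all the $|\theta_i|$, and $G_j$ that of the $|\theta_i|$ with $i\in A_j$. Apply the last bound, with $u=\sqrt{6\Lambda}$, to $|A_j|$ and to the sums $|A_j|\widehat P_j(I)$ and $|A_j|P_{G_j}(I)$. These two sums have mean $NP_{\bar G}(I)/2$.

There are at most $4N^4+2$ sums in all, so every deviation is at most $u$ with probability at least $1-1/N$. On this event $|A_j|\ge N/3$. Moreover, both $\widehat P_j(I)^{1/2}$ and $P_{G_j}(I)^{1/2}$ lie within $2u/\sqrt{|A_j|}\le9\sqrt{\Lambda/N}$ of $P_{\bar G}(I)^{1/2}$. Hence $G_{1-j}\in\mathcal C_j$ for $j=0,1$.

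Given the split, $\hat t_j$ is independent of the noise in $A_{1-j}$. The probability of error given $\boldsymbol\theta$ is thus
$$\mathbb E\sum_{j=0,1}\frac{|A_{1-j}|}N\,e_{G_{1-j}}(\hat t_j).$$

From now on, $\mathcal C$ is any set of the form (5), $\hat t$ is its threshold (6), and $G\in\mathcal C$ is carried by $\{0\}\cup[a,\infty)$. Suppose that, for some $t$ and $R\geq 0$ not depending on $\mathcal C$ or $G$,
$$e_G(\hat t)\le B_t(G)+R.\tag{8}$$
Since $B_t$ is affine and $\mathbb E\,q_{\bar G}=1-p$, it follows that
$$\mathrm P_e\le(1-p)\alpha(t)+p(1-\beta_a(t))+R+1/N.$$
It therefore suffices to prove (8), with $t=\infty$ for (i) and with $t$ a minimizer in Eq. (1) for the other claims.

*Whenever $t\ge\hat t$, inequality (8) holds with $R=1/N$.* Indeed, if $\hat t<\lambda_u$, then $\hat t\ge t_G$, and $e_G$ is non-decreasing on $[t_G,\infty]$. If $\hat t=\lambda_u$, then $e_G(\hat t)\le e_G(t)+\alpha(\lambda_u)$, and $\alpha(\lambda_u)\le1/N$. This proves (i), and we may assume $t<\hat t$ below.

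**[Step 2]: The priors in $\mathcal C$ have close densities.**

We show that, for $G'\in\mathcal C$ and $0\le x\le N-1$,
$$\big|\sqrt{f_G(x)}-\sqrt{f_{G'}(x)}\big|\le C\Lambda^{11/4}N^{-1/2}.\tag{9}$$

Put $h=\Lambda^{-1/2}$ and $M=f_G(x)+f_{G'}(x)+1/N$. For real $\theta$ and complex $z$ with $|z-x|\le4h$,
$$|\phi(z-\theta)|\le\phi(x-\theta)\,e^{4h|x-\theta|+8h^2}\le C\big(\phi(x-\theta)+1/N\big).$$
The last inequality follows by treating separately the cases $|x-\theta|\le2\sqrt\Lambda$ and $|x-\theta|>2\sqrt\Lambda$. The entire function $W(z)=\int_x^z(f_G-f_{G'})$ is therefore bounded by $CMh$ on this disc.

For $x\le y\le x+h$, both laws give $[x,y]$ a mass at most $CMh$. This interval differs from a member of $\mathcal I\cup\{\emptyset\}$ by a set of length at most $2/N$. By Eq. (5), the square roots of its two masses differ by at most $C\sqrt{\Lambda/N}$. Hence $|W(y)|\le C\sqrt{Mh\Lambda/N}$.

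By Cauchy's estimates, the Taylor polynomial of $W$ at $x$ of degree $n=\lceil\Lambda\rceil$ is within $CMh4^{-n}$ of $W$ on $[x,x+h]$. It thus obeys the same bound there. Markov's inequality states that $\|Q'\|_\infty\le2n^2h^{-1}\|Q\|_\infty$ for a polynomial $Q$ of degree $n$ on an interval of length $h$. It yields
$$|f_G(x)-f_{G'}(x)|\le C\Lambda^{11/4}\sqrt{M/N}.$$
This gives (9) if $f_G(x)+f_{G'}(x)\ge1/N$. Otherwise, (9) is immediate.

Put $\eta=\Lambda^3/\sqrt N$ and $\hat q=\sup_{G'\in\mathcal C}q_{G'}$. If $x<\hat t$, some $G'\in\mathcal C$ has $\ell_{G'}(x)<2q_{G'}$. By (9), $f_G(x)-f_{G'}(x)\le2\eta\sqrt{f_G(x)}$. Consequently,
$$\ell_G(x)\le2\hat q+2\eta\sqrt{\ell_G(x)/f_0(x)}\qquad(0\le x<\hat t).\tag{10}$$

**[Step 3]: Upper bounds for $\hat q$, and proof of (ii).**

For $\tau=1/\Lambda$ and $|\omega|\le\sqrt\Lambda$, let
$$K(x)=(1-\tau)^{-1/2}\exp\Big(\frac{\omega^2-\tau x^2}{2(1-\tau)}\Big)\cos\frac{\omega x}{1-\tau}.$$
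A Gaussian integration gives $\mathbb EK(\theta+\epsilon_1)=e^{-\tau\theta^2/2}\cos\omega\theta$. The function $K$ is even, $\|K\|_2\le C\Lambda^{1/4}e^{\omega^2/2}$, and $|K|\le1/N$ beyond $N-1$. By (9) and the Cauchy–Schwarz inequality,
$$\Big|\int e^{-\tau\theta^2/2}\cos(\omega\theta)\,(G-G')(d\theta)\Big|\le C\eta\, e^{\omega^2/2}.$$

Now let $F(\theta)=\int\cos(\omega\theta)\,\gamma(d\omega)$, where $\gamma$ is a signed measure on $[-T,T]$ with total variation $\|\gamma\|$, and $T\le\sqrt\Lambda$. Assume that $F\ge0$ and $F(0)=1$. Then $q_{G'}\le\int e^{-\tau\theta^2/2}F\,dG'$, and so
$$\hat q\le q_G+\int_{[a,\infty)}F\,dG+C\eta\,\|\gamma\|\,e^{T^2/2}.\tag{11}$$

Suppose that $a\ge a_N^+$. Take $T=\sqrt{\Lambda-30\ln\Lambda}$, so that $\eta e^{T^2/2}=\Lambda^{-12}$ and $aT\ge\ln\Lambda+10-o(1)$. With $b=\sqrt{a^2-\pi^2/T^2}$, put
$$F_1(\theta)=\frac{\cos^2\big(\frac T2\sqrt{\theta^2-b^2}\big)}{\cosh^2(Tb/2)}.$$
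This function is non-negative on $\mathbb R$, and $F_1(0)=1$.

It is also the characteristic function of a probability measure on $[-T,T]$. To see this, write
$$\cos\Big(\tfrac T2\sqrt{\theta^2-b^2}\Big)=\tfrac12\operatorname{tr}e^{X+Y},\qquad X=\tfrac T2\begin{pmatrix}i\theta&0\\0&-i\theta\end{pmatrix},\quad Y=\tfrac T2\begin{pmatrix}0&b\\b&0\end{pmatrix}.$$
Each $\operatorname{tr}(e^{X/n}e^{Y/n})^n$ is a combination, with non-negative coefficients, of functions $e^{i\omega\theta}$ with $|\omega|\le T/2$. The Lie product formula and Lévy's continuity theorem give the claim. Thus (11) applies with $\|\gamma\|=1$.

For $\theta\ge a$, put $\mu(\theta)=\min(\theta^2-a^2,1)$. The argument of the cosine in $F_1$ exceeds $\pi/2$ by at most $T^2(\theta^2-a^2)/(4\pi)$. The denominator is at least $e^{aT-\pi}/4\ge96\Lambda$. Hence
$$F_1(\theta)\le\tfrac1{96}\min\{\mu(\theta),1/\Lambda\}\qquad(\theta\ge a).\tag{12}$$

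In particular, $\hat q\le q_G+1/(4\Lambda)$. For $t<\hat t$, Eqs. (7) and (10) now give $e_G(\hat t)-e_G(t)\le1/(2\Lambda)+2\eta\lambda_u$. This proves (ii).

**[Step 4]: Amplitudes above $a$ leave slack in the bound.**

From now on, $p\le1/2$ and $t=\xi=\xi(a,p)<\hat t\le\lambda_u$. Define, for $\theta\geq a$,
$$S(\theta)=\frac{\beta_\theta(\xi)-\beta_a(\xi)}{\alpha(\xi)},\qquad s=\int_{[a,\infty)}S\,dG.$$
Then $e_G(\xi)=B_\xi(G)-\alpha(\xi)s$. Since $\xi\ge1$, Mills' inequalities give $\xi\alpha(\xi)\le f_0(\xi)\le2\xi\alpha(\xi)$. Also, $\partial_u\beta_u(\xi)=f_0(\xi)e^{-u^2/2}\sinh(u\xi)$. Therefore
$$S(\theta)\ge\xi\int_a^\theta e^{-u^2/2}\sinh(u\xi)\,du.\tag{13}$$

For $u\ge a$, we have $\ell_u(\xi)\ge e^{-(u^2-a^2)/2}\ell_a(\xi)\ge e^{-(u^2-a^2)/2}$. If moreover $u^2\le a^2+1$, then $u\le\sqrt5\,\xi$ by Eq. (2). Using $\tanh y\ge y/(1+y)$, we get $\xi\tanh(u\xi)\ge u/(1+\sqrt5)$. Since $e^{-1/2}/(2+2\sqrt5)>1/12$, Eq. (13) gives the first of the two inequalities
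$$S\ge\mu/12,\qquad \ell_G(\xi)\ge1-12s.\tag{14}$$
The second follows from the first, because $\ell_0=1$ and $\ell_\theta(\xi)\ge1-\mu(\theta)$ for $\theta\ge a$.

**[Step 5]: An error in $\hat q$ beyond the slack has a quadratic cost.**

Put $\bar a=\min(a,1)$. We claim that, if $\hat q\le q_G+s/4+\nu$ with $0\le\nu\le1/200$, then
$$e_G(\hat t)\le B_\xi(G)-\tfrac14\alpha(\xi)s+C\Lambda\,\bar a^{-2}\big(\eta^2+\nu^2f_0(\xi)\big).\tag{15}$$

Let $r(x)=1-2(q_G+3s/8)/\ell_G(x)$. This function is continuous, non-decreasing and at most 1. By Eq. (7),
$$e_G(\hat t)\le B_\xi(G)-\tfrac14\alpha(\xi)s+\int_\xi^{\hat t}r_+\,f_G.$$
Let $x_0$ be the first point of $[\xi,\hat t)$ at which $r\ge0$. If there is none, the claim is proved. Otherwise, we use two bounds on $[x_0,\hat t)$.

First,
$$r\sqrt{f_G}\le\zeta:=2\eta+3\nu\sqrt{f_0(\xi)}.$$
If $s\ge1/24$, then $\hat q\le q_G+3s/8$, and Eq. (10) gives $r\sqrt{f_G}\le2\eta$. If $s<1/24$, then $\ell_G\ge1/2$ on $[\xi,\infty)$ by Eq. (14), and Eq. (10) gives $r\sqrt{f_G}\le2\eta+2\nu\sqrt{f_0/\ell_G}\le\zeta$.

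Second, since $x\ge1$ and $\ell_G\ge2q_G$ on this interval,
$$\ell_G'(x)=\int\theta\tanh(\theta x)\,\ell_\theta(x)\,G(d\theta)\ge a\tanh(a)\,(\ell_G(x)-q_G)\ge\tfrac14\bar a^2\ell_G(x).$$
Hence $r(x)\ge1-e^{-\bar a^2(x-x_0)/4}$, and so $1/r(x)\le1+4/(\bar a^2(x-x_0))$ for $x>x_0$.

Bound $rf_G$ by 1 on $[x_0,x_0+1/N]$ and by $\zeta^2/r$ beyond. The integral is then at most
$$1/N+\zeta^2\big(\lambda_u+4\bar a^{-2}\ln(N\lambda_u)\big),$$
which proves (15).

**[Step 6]: Proof of (iii).**

Here $\bar a^{-2}\le\Lambda$. By Eqs. (11), (12) and (14),
$$\hat q\le q_G+s/8+C\Lambda^{-12}.$$
If $s\ge\Lambda^{-10}$, we may take $\nu=0$ in (15). Then (8) holds with $R=C\Lambda^2\eta^2$.

If $s<\Lambda^{-10}$, let $\omega=\min(1,1/a)$ and
$$F_2(\theta)=\Big(1-\frac{\sin^2\omega\theta}{\sin^2\omega a}\Big)^2.$$
Its frequencies are at most 4. Since $\omega a=\bar a$, its coefficients have absolute sum at most $C\bar a^{-4}\le C\Lambda^2$. For $\theta\ge a$, we have $|\sin^2\omega\theta-\sin^2\omega a|\le\mu(\theta)$, so $F_2\le C\Lambda^2\mu$.

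By Eqs. (11) and (14), we may take $\nu=C\Lambda^2(s+\eta)=o(1)$. The last term of (15) is then at most
$$C\Lambda^6\eta^2+C\Lambda^6s^2f_0(\xi).$$
Since $f_0(\xi)\le2\lambda_u\alpha(\xi)$ and $s<\Lambda^{-10}$, the second summand is at most $\alpha(\xi)s/4$. In both cases, (8) holds with $R=C\Lambda^6\eta^2=C\Lambda^{12}/N$.

**[Step 7]: Proof of (iv).**

Constants may now depend on $p^*$. By (iii), we may assume $a<a_N^+$, so that $a$ is small. Define $L>0$ by $\cosh L=(1-p^*)/p^*$. The equation for $\xi$ gives $a\xi\ge L$. Since $\xi<\lambda_u$, it follows that $a^{-2}\le C\Lambda$.

Put $H(u)=\cosh(Lu)-\cosh L$. For $u\ge1$, the quantity $\cosh(ku)-\cosh k$ is non-decreasing in $k\geq 0$. As $e^{-\pi^2/8}>1/4$, Eq. (13) yields
$$S(\theta)\ge\tfrac14H(\theta/a)\qquad(a\le\theta\le\pi/2).\tag{16}$$

We use Bernstein's weighted approximation theorem [12] in the following form: for every continuous compactly supported $\chi$ and all $k,\delta>0$, some polynomial $Q$ satisfies $|Q(u)-\chi(u)|\le\delta e^{k|u|}$ on $\mathbb R$. Apply it with $\chi(u)=(1-|u|)_+$ and $k=L/4$, and replace $Q$ by its even part.

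The ratio $(u^2-1)^2e^{Lu/2}/H(u)$ is bounded on $(1,\infty)$. For $\delta$ small enough, the polynomial
$$\Pi(u)=(1-u^2)^2\,Q(u)^2/Q(0)^2$$
thus satisfies $\Pi\le H/16$ on $[1,\infty)$. It is even and non-negative, satisfies $\Pi(0)=1$, and depends only on $p^*$. Let $d$ be its degree.

Take $F_3(\theta)=\Pi(\sin\theta/\sin a)$. For $a\le\theta\le\pi/2$, we have $1\le\sin\theta/\sin a\le\theta/a$, so $F_3\le S/4$ by (16). For $\theta>\pi/2$, since $a$ is small and $S$ is increasing,
$$F_3(\theta)\le\max\Big\{\max_{[0,1]}\Pi,\ \tfrac1{16}H\Big(\frac{\pi}{2a}\Big)\Big\}=\tfrac1{16}H\Big(\frac\pi{2a}\Big)\le\tfrac14S(\theta).$$

The function $F_3$ is a cosine polynomial of degree $d$, and its coefficients have absolute sum at most $Ca^{-d}$. By Eq. (11), we may take $\nu=Ca^{-d}\eta=o(1)$ in (15). Finally,
$$\nu^2f_0(\xi)\le C\eta^2a^{-2d}e^{-L^2/(2a^2)}\le C\eta^2.$$
Thus (8) holds with $R=C\Lambda^2\eta^2$, which completes the proof. ∎

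### Proof of proposition 2

Put $a=a_N^-$, $\Omega=\sqrt\Lambda+1/a$ and $T=\Omega+4/a$.

**[Step 1]: Amplitudes above $a$ can imitate an atom at zero.**

For $k\ge0$, let $\rho_k=(k+\frac12)\pi/T$ and $z_k=\sqrt{a^2+\rho_k^2}$. With $\operatorname{sinc}y=\sin y/y$, define
$$h_k=2(-1)^k\cosh(aT)\,\frac{\rho_k}{Tz_k^2}\,\operatorname{sinc}^4(z_k/a).$$
We claim that
$$\sum_kh_k\cos(\omega z_k)=1\quad(|\omega|\le\Omega),\qquad\sum_k|h_k|\,(z_k/a)^3\le\sinh(aT).\tag{17}$$

The entire function $\Psi(z)=\cos(T\sqrt{z^2-a^2})$ satisfies $\Psi(0)=\cosh(aT)$. Its zeros are the points $\pm z_k$. They are simple, and $z\Psi'(z)=-(-1)^kTz_k^2/\rho_k$ at $z=\pm z_k$.

The circles $|z|=n\pi/T$ stay at distance at least $\pi/(2T)$ from the zeros of $\cos Tz$, and $\sqrt{z^2-a^2}=z+O(1/|z|)$. Hence $|\Psi(z)|\ge ce^{T|\operatorname{Im}z|}$ on these circles for large $n$. For $|\omega|\le\Omega$, the function
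$$\frac{\cos(\omega z)\operatorname{sinc}^4(z/a)}{z\Psi(z)}$$
is therefore $O(|z|^{-5})$ on them. Its residues sum to zero, and this is the identity in (17).

For the inequality, use $\rho_k\le z_k$ and $|\operatorname{sinc}y|\le1/y$. By the partial fraction expansion of $\tanh$, the sum is at most
$$\cosh(aT)\sum_{k\ge0}\frac{2aT}{(aT)^2+(k+\frac12)^2\pi^2}=\cosh(aT)\tanh(aT).$$

**[Step 2]: Two indistinguishable priors.**

Put
$$\kappa=\tfrac14e^{-aT}=\tfrac14e^{-5}\,a_N^2\ln\Lambda.$$
By (17),
$$\kappa\sum_k|h_k|(z_k/a)^3\le1/8.\tag{18}$$
Let $U$ be the law with density $\theta^{-2}$ on $[1,\infty)$, and let $h_k^\pm$ be the positive and negative parts of $h_k$. Define
$$G=(1-p)\delta_0+\kappa\sum_kh_k^+\delta_{z_k}+\Lambda^{-2}U+m\delta_a,$$
$$G'=(1-p+\kappa)\delta_0+\kappa\sum_kh_k^-\delta_{z_k}+\Lambda^{-2}U+m\delta_a,$$
where $m=p-\kappa\sum_kh_k^+-\Lambda^{-2}$. By (18), $0\le m\le1/2$. Since $\sum_kh_k=1$, both measures are priors. The signals drawn from them belong to $\mathcal S(a,p)$ and $\mathcal S(a,p')$, with $p'=p-\kappa$.

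The densities of one observation are $\phi\ell_G$ and $\phi\ell_{G'}$. Their difference has Fourier transform
$$\psi(\omega)=\kappa\Big(1-\sum_kh_k\cos\omega z_k\Big)e^{-\omega^2/2}.$$
This function vanishes on $[-\Omega,\Omega]$, and $|\psi|+|\psi'|\le C(1+|\omega|)e^{-\omega^2/2}$ by (18). The component $U$ ensures that $\phi(x)\ell_G(x)\ge c\Lambda^{-2}/(1+x^2)$. By Plancherel's identity, the $\chi^2$ divergence between the two densities is at most
$$C\Lambda^2\int\big(|\psi|^2+|\psi'|^2\big)\le C\Lambda^3e^{-\Omega^2}\le C\Lambda^3N^{-1}e^{-2\Lambda/\ln\Lambda}.$$
Pinsker's inequality, together with $\mathrm{KL}\le\chi^2$, then gives $v\le\Lambda^{-2}$ for the two samples of size $N$.

**[Step 3]: No test performs well under both priors.**

Given a test, put $A=\int\pi_G\,\phi$ and $\Gamma=\int\pi_G(\ell_G-1)\phi$. The integrals $\int\pi_G\ell_G\phi$ and $\int\pi_{G'}\ell_{G'}\phi$ are the mean proportions of detections under the two priors, so they differ by at most $v$. Since $p\le1/2$, Eq. (3) gives
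$$\mathrm P_e\ge p-\Gamma,\qquad\mathrm P_e'\ge p'-\Gamma+2\kappa A-3v.\tag{19}$$

For $0\le\theta\le1$, we have $\int(\ell_\theta-1)^2\phi=\cosh(\theta^2)-1\le\theta^4$. Hence $\int\pi_G(\ell_\theta-1)\phi\le\theta^2\sqrt A$ by the Cauchy–Schwarz inequality. For $\theta>1$, the same integral is at most 1. Integrating against $G$ and using (18), we obtain
$$\Gamma\le a^2\sqrt A+a^3+\Lambda^{-2}.\tag{20}$$

Suppose that $\mathrm P_e'\le p'+a_N^2$. Since $A\le1$, Eqs. (19) and (20) give $2\kappa A\le3a_N^2$ for $N$ large. Thus $A\le C/\ln\Lambda$. Substituting this into (20) yields $\Gamma\le Ca_N^2/\sqrt{\ln\Lambda}$, and the first inequality of (19) completes the proof. ∎
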